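# Cooperative Manipulation from Own-Point Information: Smooth Exact Tracking for Arbitrary Objects Takes Ten Point Grasps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when cooperative manipulation without communication or force sensing extends from rigid grasps to ball joints. Each of $N$ agents has access only to the actual and desired motion of its own grasp point. We consider smooth, time-invariant, finite-dimensional controllers that must track all sufficiently small reference motions asymptotically, with bounded signals. We prove that such controllers exist if and only if the object has the same inertial parameters as some signed point masses placed at the grasp points. Handling every object in this way therefore takes ten agents, and ten suffice if their grasp points lie on no quadric. When all orientations are allowed, we also bound from below the moment left uncompensated by any bounded local load-sharing rule, even a noncausal one. Constant load-sharing coefficients attain this bound asymptotically, under a mild growth condition on the forces. Finally, an adaptive scheme gives local exponential tracking with unknown dynamic parameters, under the same point-mass condition and an excitation condition.

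## 1. Introduction

A team of robots can move a common object along a prescribed trajectory without exchanging messages or measuring contact forces. Verginis, Mastellaro and Dimarogonas [1] give smooth non-adaptive and adaptive protocols of this kind for any number of agents, with arbitrary load-sharing coefficients that sum to one. Their grasps are rigid, so the actual and desired motion of any one end-effector determine those of the object. They name non-rigid grasps as a direction for further work.

Later tracking results keep the object's orientation available to the controller. The journal version [2] retains rigid grasps. Culbertson, Slotine and Schwager [3] remove the knowledge of the grasp offsets but use a common pose measurement. They observe that local velocities suffice when the object does not rotate. The rolling-contact controller of [4] uses the object's pose. Communication-free transport with cables is studied in [5] for set-point regulation.

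A second line of work concerns load distribution. Replacing a rigid body by *equimomental* point masses is classical [6]. Erhart and Hirche [7] use virtual masses at the grasp points to construct distributions free of internal load, and Flight and Gosselin [8] revise and extend that theory. When the point masses match the object, each agent can compute its force from the acceleration of its own point. We are not aware of a converse. A converse is not evident, since an agent might use a nonlinear law or infer the orientation from the history of its point.

In this paper we prove the converse. We keep the information pattern of [1], in which each agent works from the actual and desired motion of its own end-effector, and we replace the rigid grasps by ball joints. The results are as follows.

1. On motions that may visit all orientations, every bounded local load-sharing rule leaves a worst-case moment at least proportional to an explicit *inertia defect* $\delta$ (Theorem 1). The rule may be discontinuous and may know the agent's whole path in advance.
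2. If $\delta\neq0$, no smooth, time-invariant, finite-dimensional protocol tracks all references asymptotically with bounded signals (Theorem 2). This holds even with exact models, zero initial error, and references confined to an arbitrarily small neighborhood of rest.
3. If $\delta=0$, a static protocol achieves local exponential tracking. An adaptive version does so for exciting references (Theorem 3).

For these protocols, the single condition of [1] on the load-sharing coefficients thus becomes ten conditions.

The proofs borrow several ideas. Hiding a small signal under added noise is standard in differential privacy. Spreading a rotation over many random steps is the spin-wave argument of statistical mechanics [9]. The first step of Theorem 2 is a locking-sequence argument [10]. Lemma 3 is related to a result of Kiss, Laczkovich and Vincze [11, Theorem 3.4] on planar similarities, which is proved differently.

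Section 2 collects notation and background, and Section 3 states the model and the problem. Section 4 contains the theorems, Section 5 gives examples, and Section 6 concludes.

## 2. Notation and Preliminaries

### 2.1 Notation

We write $S(a)b=a\times b$. Vector norms are Euclidean and matrix norms are spectral. The norm $\|\cdot\|_{C^2}$ is the largest of the supremum norms of a function and its first two derivatives.

A pose $X=(p_O,R)\in SE(3)$ is identified with its $4\times4$ matrix and acts by $Xr=p_O+Rr$. A *motion* is a $C^2$ curve of poses, and $\omega$ is its angular velocity. A motion is *at home* at an instant if $X=I$ and $\dot X=\ddot X=0$ there.

### 2.2 Hellinger Distance

For probability laws $P,P'$, let $d_H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_{L^2}$. For finite or countable products $P=\bigotimes P_j$ and $P'=\bigotimes P_j'$, and measurable $F$ with $|F|\le\bar f$,

$$
|\mathbb E_PF-\mathbb E_{P'}F|\le2\bar f\Big(\sum_jd_H(P_j,P'_j)^2\Big)^{1/2}. \tag{1}
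$$

This standard bound follows from $\|P-P'\|_1\le2d_H(P,P')$ and the multiplicativity of $1-d_H^2/2$.

Translating a density $\rho$ by $c$ moves it by at most $|c|\,\|\nabla\sqrt\rho\|_{L^2}$ in $d_H$. The same holds on $SO(3)$ for right multiplication by a rotation of angle $|c|$. From now on, $\rho$ is a fixed radial probability density supported in the unit ball of $\mathbb R^3$, with $\sqrt\rho$ smooth.

## 3. Problem Formulation

Consider $N$ agents attached to a rigid object by ball joints. A joint transmits any force and no torque. The agents do not communicate and have no force sensors.

### 3.1 Kinematics

The object frame has its origin at the center of mass. The grasp points $r_1,\dots,r_N$, expressed in this frame, are distinct and not all collinear. The end-effector of agent $i$ is at $p_i=Xr_i$. A reference motion $X_{\rm d}$ gives it the desired position $p_{i,\rm d}=X_{\rm d}r_i$.

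### 3.2 Dynamics

The object has mass distribution $dm$, mass $m_O$ and inertia $\mathcal I_O=-\int S(r)^2dm$. Gravity is $-g$. The contact forces $f_i$ satisfy

$$
\sum_if_i=m_O(\ddot p_O+g),\qquad \sum_ip_i\times f_i=\int Xr\times(\ddot Xr+g)\,dm. \tag{2}
$$

Each agent has three degrees of freedom and obeys

$$
D_i(p_i,\dot p_i,\ddot p_i):=M_i(p_i)\ddot p_i+C_i(p_i,\dot p_i)\dot p_i+g_i(p_i)=u_i-f_i. \tag{3}
$$

The coefficients are smooth, with $M_i$ positive definite, while $X$ lies in an open workspace $\mathcal U$ containing $I$.

Real numbers $m_1,\dots,m_N$, of either sign, are *balanced weights* if $\sum m_i=m_O$ and $\sum m_ir_i=0$. The ratios $m_i/m_O$ play the role of the load-sharing coefficients of [1]. The *inertia defect* is

$$
\delta=\min_{\text{balanced }m_i}\Big\|\mathcal I_O+\sum_im_iS(r_i)^2\Big\|, \tag{4}
$$

with $\delta=\infty$ if there are no balanced weights.

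**Lemma 1.** *(a) $\delta=0$ if and only if $\int Q\,dm=0$ for every polynomial $Q$ of degree at most two that vanishes at all grasp points.*

*(b) If $\delta<\infty$ and the $m_i$ attain (4), the forces*

$$
f_i=m_i(\ddot p_i+g) \tag{5}
$$

*satisfy (2) up to a pure couple of norm at most $\delta(|\dot\omega|+|\omega|^2)$.*

*Proof.* (a) The inertia matrix determines the second moments of a distribution. Hence $\delta=0$ means that, on polynomials of degree at most two, $\int\cdot\,dm$ is a linear combination of the evaluations at the $r_i$. This holds exactly when it vanishes on their common kernel.

(b) The forces (5) have the wrench required by the point masses. These have the same total mass and center of mass as the object. The difference of the two wrenches is therefore the couple $R(\tilde{\mathcal I}\dot\Omega+\Omega\times\tilde{\mathcal I}\Omega)$, where $\Omega=R^T\omega$ and $\tilde{\mathcal I}$ is the difference of the inertias. ∎

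A *smooth local protocol* consists of controllers

$$
\dot z_i=\Phi_i(z_i,y_i),\qquad u_i=\Upsilon_i(z_i,y_i),\qquad y_i=(p_i,\dot p_i,p_{i,\rm d},\dot p_{i,\rm d},\ddot p_{i,\rm d}). \tag{6}
$$

The maps are $C^\infty$, each $z_i$ has any finite dimension, and $z_i(0)$ does not depend on the reference. The designer may use all geometric and dynamic parameters. The protocols of [1] have this form, with end-effector poses in place of positions.

**Problem 1.** Fix $\beta>0$ such that all poses with $\|X-I\|\le\beta$ lie in $\mathcal U$. Call a reference on $[0,\infty)$ *admissible* if it starts at home and $\|X_{\rm d}-I\|_{C^2}\le\beta$. The object starts at rest at $X=I$. Find a smooth local protocol such that, for every admissible reference:

- the state $(X,\dot X,z_1,\dots,z_N)$ stays in a compact subset of its domain, which may depend on the reference;
- $X(t)-X_{\rm d}(t)\to0$ as $t\to\infty$.

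## 4. Main Results

We first study contact forces that depend arbitrarily on an agent's own path. We then reduce feedback protocols to that case, and finally give matching control schemes.

### 4.1 Lower Bound for Load Sharing

Fix $\alpha,\bar a,\varpi>0$. Let $\mathcal M$ be the set of motions on intervals $[0,T]$, of any length, that start at home and satisfy

$$
|p_1-r_1|,\ |\dot p_1|,\ |\omega|\le\varpi,\qquad|\dot\omega|\le\alpha,\qquad|\ddot p_1|\le\bar a .
$$

The orientation is unrestricted. The agents' dynamics and the workspace play no role in this subsection.

A *local rule* sets $f_i(t)=F_i^{T,t}(p_i)$, where $F_i^{T,t}$ is any Borel function of the entire path $p_i\in C^2([0,T],\mathbb R^3)$. Its residual moment about $p_1$ is

$$
\Delta=\sum_i(p_i-p_1)\times f_i-\int(Xr-p_1)\times(\ddot Xr+g)\,dm .
$$

Let $\bar f$ and $\mathcal E$ be the suprema of $\max_i|f_i|$ and $|\Delta|$ over all motions in $\mathcal M$ and all instants. The rule is *bounded* if $\bar f<\infty$. Put

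$$
d_i=r_i-r_1,\qquad h=-m_Or_1,\qquad\mathcal I_1=-\int S(r-r_1)^2dm .
$$

In this subsection, $C$ denotes constants that depend only on the grasp points.

The next lemma expresses that the object's spin about $d_i$ can be hidden from agent $i$, for all $i$ at once.

**Lemma 2.** *For every bounded local rule there are smooth maps $\Psi_i:\mathbb R^3\to\mathbb R^3$, $i\ge2$, and a vector $\tau$ such that:*

*(a) $\Psi_i(Kw)=K\Psi_i(w)$ for every rotation $K$ about $d_i$;*

*(b) $\|D^2\Psi_i\|\le C\bar f/\bar a^2$;*

*(c) the function*

$$
\bar\Delta(a,b)=\sum_{i\ge2}d_i\times\Psi_i(a+b\times d_i)-h\times a-\mathcal I_1b-\tau
$$

*satisfies $|\bar\Delta(0,b)|\le\mathcal E$ and $\|D_a\bar\Delta(0,b)\|\le C\mathcal E/\bar a$ for $|b|\le\alpha$.*

*Proof.* Redefine the rule to be zero wherever its norm exceeds $\bar f$. This changes nothing on $\mathcal M$.

*Step 1: a random motion.* Let $n$ be a large integer and $\epsilon=n^{-1/3}$. Draw $\xi_j$ $(1\le j\le n)$ and $\nu_{jk}$ $(0\le j\le n,\ k\ge2)$ independently with density $\rho$. Set

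$$
U_j=\exp(\epsilon S(\xi_j)),\qquad R_0=I,\qquad R_j=R_{j-1}U_j .
$$

Fix a smooth $\varphi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. On $[j-1,j]$, $1\le j\le n$, with $\varphi$ evaluated at $t-j+1$, let

$$
R=R_{j-1}\exp(\varphi\epsilon S(\xi_j)),\qquad p_1=r_1+\epsilon^{1/4}\sum_{k\ge2}2^{-k}(\varphi^k-\varphi)\nu_{jk}.
$$

Next fix a smooth $\psi$ supported in $(0,2)$ with

$$
\psi(1)=\psi'(1)=0,\qquad\psi''(1)=1,\qquad|\psi|,|\psi''|\le1.
$$

To obtain one, integrate a narrow bump of height one twice from the point $1$, and multiply by a fixed cutoff. Let $|a|\le\bar a/2$ and $|b|\le\alpha$. On $[n,n+2\epsilon]$, with $\psi$ evaluated at $(t-n)/\epsilon$, let

$$
R=R_n\exp(\epsilon^2\psi S(b)),\qquad p_1=r_1+\epsilon^2\psi R_na+\epsilon^3\sum_{k\ge2}2^{-k}\psi^k\nu_{0k}.
$$

The series converge in $C^2$. Before time $n$, every quantity constrained in $\mathcal M$ is $O(\epsilon^{1/4})$. Afterwards $|\dot\omega|\le\alpha$, $|\ddot p_1|\le\bar a/2+O(\epsilon)$, and the other quantities are $O(\epsilon)$. So the motion lies in $\mathcal M$ for large $n$.

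At $t^*=n+\epsilon$ we have $R=R_n$, $\omega=0$, $\dot\omega=R_nb$ and $\ddot p_1=R_na$. Hence

$$
R_n^T\Delta(t^*)=\sum_{i\ge2}d_i\times R_n^Tf_i(t^*)-h\times a-\mathcal I_1b-h\times R_n^Tg. \tag{7}
$$

*Step 2: what agent $i$ sees.* Expand the exponentials in $p_i=p_1+Rd_i$. On $[j-1,j]$,

$$
p_i=r_1+(1-\varphi)R_{j-1}d_i+\varphi R_jd_i+\epsilon^{1/4}\sum_{k\ge2}2^{-k}(\varphi^k-\varphi)(\nu_{jk}+c_{jk}).
$$

On the last interval, with $w_i=a+b\times d_i$,

$$
p_i=r_1+R_nd_i+\epsilon^2\psi R_nw_i+\epsilon^3\sum_{k\ge2}2^{-k}\psi^k(\nu_{0k}+c_{0k}).
$$

The shifts $c_{jk}$ do not depend on $\nu$, and

$$
|c_{jk}|\le\frac{|d_i|2^k\epsilon^{k-1/4}}{k!}\quad(j\ge1),\qquad|c_{0k}|\le\frac{|d_i|(2\alpha)^k\epsilon^{2k-3}}{k!}.
$$

Thus $\sum|c_{jk}|^2=O(n\epsilon^{7/2}+\epsilon^2)=O(\epsilon^{1/2})$.

Write these path formulas as $p_i=\Pi((R_jd_i)_j,R_nw_i,\nu+c)$. With $F_i=F_i^{n+2\epsilon,t^*}$, define

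$$
\Theta_i^n(w)=\mathbb E\Big[R_n^TF_i\big(\Pi((R_jd_i)_j,R_nw,\nu)\big)\Big],\qquad w\in\mathbb R^3.
$$

Condition on the $\xi_j$ and apply (1) to the laws of $\nu$ and $\nu+c$. Uniformly in $a,b$, as $n\to\infty$,

$$
\mathbb E[R_n^Tf_i(t^*)]=\Theta_i^n(a+b\times d_i)+o(1). \tag{8}
$$

*Step 3: a slow spin.* Let $K$ be a rotation about $d_i$ through an angle in $[-\pi,\pi]$. Let $K_j$ be the rotation about $d_i$ through $j/n$ of that angle. The sequence $R_jK_j$ has increments $(K_{j-1}^{-1}U_jK_{j-1})K_1$. These are independent and, since $\rho$ is radial, distributed as $U_1K_1$.

The square root of the Haar density of $U_1$ is a smooth bump of width $\epsilon$ and unit $L^2$ norm. Its gradient has $L^2$ norm $O(1/\epsilon)$. So the laws of $U_1$ and $U_1K_1$ are at Hellinger distance $O(1/(n\epsilon))$. The $n$ squared distances sum to $O(1/(n\epsilon^2))=O(\epsilon)$.

By (1), replacing every $R_j$ by $R_jK_j$ changes $\Theta_i^n$ by $o(1)$. Since $R_jK_jd_i=R_jd_i$, we obtain, uniformly in $w$,

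$$
\Theta_i^n(w)=K^T\Theta_i^n(Kw)+o(1). \tag{9}
$$

*Step 4: smoothing.* Put $\tau_n=h\times\mathbb E[R_n^Tg]$. By (7) and (8),

$$
\Big|\sum_{i\ge2}d_i\times\Theta_i^n(a+b\times d_i)-h\times a-\mathcal I_1b-\tau_n\Big|\le\mathcal E+o(1)
$$

for $|a|\le\bar a/2$ and $|b|\le\alpha$. Convolve the expression inside the norm, as a function of $a$, with $\rho$ rescaled to radius $\bar a/4$. At $a=0$ the result has norm at most $\mathcal E+o(1)$ and $a$-derivative at most $C(\mathcal E+o(1))/\bar a$.

The convolution leaves the affine terms unchanged. It replaces $\Theta_i^n$ by a smooth $\Psi_i^n$ that still satisfies (9) and whose $k$th derivative is bounded by $C_k\bar f/\bar a^k$. By the Arzelà–Ascoli theorem, along a subsequence the $\tau_n$ converge and the $\Psi_i^n$ converge locally with all derivatives. The limits satisfy (a)–(c). ∎

The lemma yields the following bound.

**Theorem 1.** *If $\delta<\infty$, every bounded local rule on $\mathcal M$ satisfies*

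$$
\Big(1+\frac{C\alpha}{\bar a}\Big)\mathcal E\ \ge\ \max\Big\{\frac23\delta\alpha,\ \ \delta\alpha-\frac{C\bar f\alpha^2}{\bar a^2}\Big\}, \tag{10}
$$

*while the rule (5) has $\mathcal E\le\delta(\alpha+\varpi^2)$. If $\delta=\infty$, every bounded local rule has $\mathcal E>0$.*

*Proof.* The upper bound is Lemma 1(b). For the lower bound, let $\mu$ be a rotation-invariant probability measure on $\{|b|\le\alpha\}$. By Lemma 2(a), the matrix

$$
A_i=\int D\Psi_i(b\times d_i)\,d\mu(b)
$$

commutes with all rotations about $d_i$. Hence $A_i=\lambda_iI+\lambda_i'S(d_i)+\lambda_i''d_id_i^T$ for some scalars. Differentiating $\bar\Delta$ gives

$$
\begin{aligned}
B_a&:=\int D_a\bar\Delta(0,b)\,d\mu=S\Big(\sum_{i\ge2}\lambda_id_i-h\Big)+\sum_{i\ge2}\lambda_i'S(d_i)^2,\\
B_b&:=\int D_b\bar\Delta(0,b)\,d\mu=-\mathcal I_1-\sum_{i\ge2}\lambda_iS(d_i)^2-\sum_{i\ge2}\lambda_i'S(d_i)^3 .
\end{aligned}
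$$

Taking the skew-symmetric part of $B_a$ and the symmetric part of $B_b$, we get

$$
\Big|\sum_{i\ge2}\lambda_id_i-h\Big|\le\frac{C\mathcal E}{\bar a},\qquad\Big\|\mathcal I_1+\sum_{i\ge2}\lambda_iS(d_i)^2\Big\|\le\|B_b\|. \tag{11}
$$

Balanced weights exist exactly when $h\in\operatorname{span}\{d_i\}$. So $\delta=\infty$ forces $\mathcal E>0$.

Otherwise, change each $\lambda_i$ by at most $C\mathcal E/\bar a$ to obtain $m_i$ with $\sum_{i\ge2}m_id_i=h$. Set $m_1=m_O-\sum_{i\ge2}m_i$. These weights are balanced. By the parallel-axis theorem, their inertia differs from the object's by the same matrix about $r_1$ as about the origin. Thus

$$
\delta\le\|B_b\|+C\mathcal E/\bar a. \tag{12}
$$

First take $\mu$ uniform on the ball. By the divergence theorem, $B_b$ is $3/\alpha$ times the mean of $\bar\Delta(0,\alpha u)u^T$ over unit vectors $u$. The mean of $|u^Tv|$ is $|v|/2$, so $\|B_b\|\le3\mathcal E/(2\alpha)$.

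Now take $\mu$ concentrated at $0$. For a unit vector $u$, Taylor's formula and Lemma 2(b) give

$$
|\bar\Delta(0,\alpha u)-\bar\Delta(0,-\alpha u)-2\alpha B_bu|\le C\bar f\alpha^2/\bar a^2 .
$$

Hence $\alpha\|B_b\|\le\mathcal E+C\bar f\alpha^2/\bar a^2$. Substituting each of the two estimates in (12) proves (10). ∎

**Remark 1.** Let $\bar a\to\infty$ and then $\varpi\to0$. Among rules with $\bar f=o(\bar a^2)$, which include (5), the least worst-case moment tends to exactly $\delta\alpha$. In this limit, nonlinearity, memory and preview give no advantage over constant coefficients.

**Remark 2.** The force $f_1$ does not enter $\Delta$. Suppose agent 1 is a fully informed leader with a rigid grasp and the others follow a bounded local rule. Then (10) bounds from below the torque the leader needs to execute all motions in $\mathcal M$.

### 4.2 Impossibility for Smooth Local Protocols

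Theorem 1 uses all orientations, whereas Problem 1 involves only small motions. We bridge this gap by showing that exact smooth rules are polynomial, so that they extend to all motions.

Fix $T>0$. Let $\mathcal A$ be the Banach algebra of real $C^2$ functions on $[0,T]$ that vanish at $0$ together with their first two derivatives. The motions on $[0,T]$ that start at home form a Banach Lie group under pointwise multiplication, with Lie algebra $\mathfrak{se}(3)\otimes\mathcal A$. For $\beta_1>0$, let $\mathcal O_T$ be its open subset $\|X-I\|_{C^2}<\beta_1$.

**Lemma 3.** *Let $x_1,\dots,x_L\in\mathbb R^3$ be distinct, $L\ge2$, and put $\kappa=L(L-1)/2$. Let $F_i$ be smooth functions on open subsets of $x_i+\mathcal A^3$ such that $\sum_iF_i(Xx_i)$ is defined and vanishes for all $X\in\mathcal O_T$. Then, on the ball $\|p-x_i\|_{C^2}<\beta_1$, each $F_i$ is a continuous polynomial of degree less than $3\kappa$.*

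*Proof.* Choose $v\in\mathbb C^3$ with $v^Tv=0$ such that the numbers $a_i=v^Tx_i$ are distinct. This excludes only finitely many lines of the complex cone $v^Tv=0$.

Fix $\phi\in\mathcal A$. Let $\mathsf E$, $\mathsf T_i$ and $\mathsf Z$ be the complexified left-invariant vector fields given by the twists

$$
r\mapsto\phi\,v\times r,\qquad r\mapsto\phi\,v\times x_i,\qquad r\mapsto\phi^2v,
$$

respectively. The $\mathsf T_i$ and $\mathsf Z$ are translations, so they commute. Since $v\times(v\times x_i)=a_iv$,

$$
[\mathsf E,\mathsf T_i]=a_i\mathsf Z,\qquad[\mathsf E,\mathsf Z]=0 .
$$

Commutation with $\mathsf E$ therefore acts on polynomials in $\mathsf T_1,\dots,\mathsf T_L,\mathsf Z$ as the derivation $\partial=\mathsf Z\sum_ia_i\,\partial/\partial\mathsf T_i$.

Put $\hat F_i(X)=F_i(Xx_i)$. The twist of $\mathsf E-\mathsf T_i$ vanishes at $x_i$, so $\mathsf E\hat F_i=\mathsf T_i\hat F_i$. By induction, $\mathsf E^k\hat F_i=P_{ki}\hat F_i$, where

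$$
P_{0i}=1,\qquad P_{k+1,i}=\mathsf T_iP_{ki}+\partial P_{ki}.
$$

Each $P_{ki}$ equals $\mathsf T_i^k$ plus terms of lower degree in $\mathsf T_i$.

Apply $\mathsf E^k$ to $\sum\hat F_i=0$ for $0\le k<L$, and multiply by the adjugate of the matrix $(P_{ki})$. This gives $W\hat F_i=0$ for every $i$, where

$$
W=\det(P_{ki})=\prod_{j<l}(\mathsf T_l-\mathsf T_j)+\text{terms of degree less than }\kappa\text{ in the }\mathsf T\text{'s}.
$$

If a polynomial $P$ annihilates $\hat F_i$, so does $[\mathsf E-\mathsf T_i,P]=\partial P$. Hence $\hat F_i$ is annihilated by

$$
\partial^\kappa W=\kappa!\prod_{j<l}(a_l-a_j)\,\mathsf Z^\kappa .
$$

Evaluate $\mathsf Z^\kappa\hat F_i=0$ at the pure translations in $\mathcal O_T$. For every $p$ in the stated ball,

$$
D^\kappa F_i(p)[v\chi,\dots,v\chi]=0 \tag{13}
$$

whenever $\chi$ is the square of an element of $\mathcal A$. Here derivatives are extended complex-multilinearly.

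Now let $\chi\in\mathcal A$ vanish near $0$, and choose $\phi_0\in\mathcal A$ equal to one on its support. For small real $s$, the function $\phi_0^2+s\chi$ is the square of $\phi_0\sqrt{1+s\chi}$. Insert it in (13). The coefficient of $s^\kappa$ gives (13) for $\chi$ itself. Such $\chi$ are dense in $\mathcal A$, as a small time shift shows. So (13) holds for all real $\chi\in\mathcal A$ and, being polynomial in $\chi$, for all complex ones.

Finally, choose three linearly independent vectors $v_1,v_2,v_3$ of the above kind. Every direction in $\mathcal A^3$ has the form $v_1\chi_1+v_2\chi_2+v_3\chi_3$. In the expansion of the derivative of order $3\kappa$ along it, each term contains some $v_j\chi_j$ at least $\kappa$ times. Since (13) holds throughout the ball, every term vanishes. Taylor's formula completes the proof. ∎

We can now treat feedback.

**Theorem 2.** *If Problem 1 is solvable for some $\beta>0$, then $\delta=0$.*

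*Proof.* Fix a protocol that solves the problem.

*Step 1: a state from which tracking is exact.* A *loop* is a reference on a finite interval of length at least one that starts and ends at home and satisfies $\|X_{\rm d}-I\|_{C^2}\le\beta$. An *extension* of a loop is that loop followed by another. Every infinite concatenation of loops is admissible.

There are a loop $\ell_0$ and a compact set $\mathcal C$ such that every extension of $\ell_0$ keeps the closed-loop state in $\mathcal C$. Otherwise, successive extensions would leave each member of a compact exhaustion of the state space, contradicting boundedness.

For each $j\ge1$, there is also an extension $\ell_j$ of $\ell_0$ after which no loop produces a pose error above $1/j$. Otherwise, successive extensions would produce such errors infinitely often, contradicting convergence.

The states at the ends of the $\ell_j$ lie in $\mathcal C$. Let $x^*$ be a limit point. By time invariance and continuous dependence on initial data, the solution from $x^*$ stays in $\mathcal C$ and satisfies $X\equiv X_{\rm d}$ for every loop.

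*Step 2: an exact rule for small motions.* There is $\beta_1>0$, independent of $T$, such that every motion in $\mathcal O_T$ can be completed to a loop. Indeed, continue $\log X$ for one time unit by its second-order Taylor polynomial at $T$, multiplied by a fixed cutoff.

Given a path $p$ on $[0,T]$, solve the $z_i$-equation of (6) from the $z_i$-component of $x^*$, with $y_i=(p,\dot p,p,\dot p,\ddot p)$. Define

$$
F_i^T(p)=\Upsilon_i(z_i(T),y_i(T))-D_i(p(T),\dot p(T),\ddot p(T)).
$$

Solutions of smooth differential equations depend smoothly on continuous inputs, so $F_i^T$ is smooth on an open set of paths. By Step 1 and (3), for $X\in\mathcal O_T$ the values $F_i^T(Xr_i)$ are defined and are the contact forces at time $T$. They therefore satisfy (2). By compactness of $\mathcal C$, they are bounded by a constant $f_0$ independent of $T$.

*Step 3: extension to all motions.* Apply Lemma 3 to each component of the force equation in (2). Its right side is a smooth function of the path of the body point $0$. Treat it as one more summand, or absorb it in $F_i^T$ if $r_i=0$. It follows that, on $\|p-r_i\|_{C^2}<\beta_1$, each $F_i^T$ is a polynomial of degree at most $q=3N(N+1)/2$. Extend it to all paths as that polynomial.

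The extensions satisfy (2) for every motion $X$ that starts at home. To see this, define $X_s$ by

$$
\dot X_s=sX_sX^{-1}\dot X,\qquad X_s(0)=I .
$$

For real $s$ this is a motion starting at home, with $X_0\equiv I$ and $X_1=X$. The Peano–Baker series shows that $X_s$ is an entire function of $s$ with values in $C^2$. Both sides of (2) at time $T$, evaluated on $X_s$, are therefore analytic in $s$. They agree for small $s$, and hence at $s=1$.

On $\mathcal M$ we have $\|p_i-r_i\|_{C^2}\le\beta_2$ for some $\beta_2\ge\beta_1$ independent of $T$. By Chebyshev's growth inequality, a real polynomial of degree at most $q$ that is bounded by $f_0$ on $(-1,1)$ is bounded by $f_0(2s)^q$ on $[-s,s]$ for $s\ge1$. Applied along lines through the constant path $r_i$, this gives

$$
|F_i^T(p_i)|\le f_0(2\beta_2/\beta_1)^q .
$$

Thus $f_i(t)=F_i^t(p_i|_{[0,t]})$ is a bounded local rule with $\mathcal E=0$. At $t=0$ we use the contact forces at $x^*$. Theorem 1 now gives $\delta=0$. ∎

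**Remark 3.** Theorem 2 covers adaptive laws, observers and internal models of the form (6). It also covers any attempt by such controllers to signal through the object. It makes no claim about discontinuous feedback, unbounded gains, or a design for one reference known in advance.

### 4.3 Non-Adaptive and Adaptive Control Schemes

Assume $\delta=0$, let the $m_i$ attain (4), and put $e_i=p_i-p_{i,\rm d}$. The non-adaptive law is

$$
u_i=D_i(p_{i,\rm d},\dot p_{i,\rm d},\ddot p_{i,\rm d})+m_i(\ddot p_{i,\rm d}+g)-k\dot e_i-k^2e_i . \tag{14}
$$

For unknown parameters, assume that the first two terms of (14) equal $H_i\theta_i$. Here $H_i(p_{i,\rm d},\dot p_{i,\rm d},\ddot p_{i,\rm d})$ is a known smooth regressor, and $\theta_i$ consists of the agent's own parameters and the single number $m_i$. Following the desired-compensation idea of [12], we use

$$
u_i=H_i\hat\theta_i-k\dot e_i-k^2e_i,\qquad\dot{\hat\theta}_i=-k^2H_i^Te_i . \tag{15}
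$$

This law contains no grasp offset and no parameter of the object.

Let $J_i=[\,I\ \ -S(r_i)\,]$ and $Y=[\,J_1^TR_{\rm d}^TH_1\ \cdots\ J_N^TR_{\rm d}^TH_N\,]$, and put $\mathcal K=\bigcap_t\ker Y(t)$. The reference is *exciting* if, for some $T_0,c_0>0$,

$$
\int_t^{t+T_0}|Y\vartheta|^2ds\ge c_0|\vartheta|^2\qquad\text{for all }t\ge0,\ \vartheta\in\mathcal K^\perp .
$$

Smooth periodic and quasi-periodic references are exciting. For them, the time averages of $Y^TY$ converge uniformly to a matrix whose kernel is $\mathcal K$.

**Theorem 3.** *Let $\delta=0$. Let $X_{\rm d}$ stay in a compact subset of $\mathcal U$, with two bounded derivatives. Write $X=X_{\rm d}\exp\zeta$, with $\zeta\in\mathbb R^6\cong\mathfrak{se}(3)$.*

*(a) For all sufficiently large $k$, under (14), every solution with $|\zeta(0)|\le k^{-2}$ and $|\dot\zeta(0)|\le k^{-1}$ has bounded signals, and $(\zeta,\dot\zeta)\to0$ exponentially. The threshold on $k$ depends on the reference only through the compact set and the derivative bounds.*

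*(b) Suppose also that the reference is exciting and has a bounded third derivative. For any bounded set of initial estimates, the same convergence and boundedness hold under (15) for all sufficiently large $k$.*

*Proof.* We prove (b). Part (a) is the same argument with the parameter error identically zero, in which case neither excitation nor $\dot Y$ is used.

The matrix $G=\sum J_i^TJ_i$ is positive definite, because the grasp points are not collinear. Also $e_i=R_{\rm d}(J_i\zeta+O(|\zeta|^2))$. Put $\tilde\theta=\hat\theta-\theta$. By Lemma 1(b), $\zeta\equiv0$ is a solution when $\tilde\theta=0$. For small $\zeta,\dot\zeta$, bounded $\tilde\theta$ and $k\ge1$, d'Alembert's principle therefore gives

$$
\begin{aligned}
\tilde M\ddot\zeta&=-G(k\dot\zeta+k^2\zeta)+Y\tilde\theta+O(|\dot\zeta|+k|\zeta|+k^2|\zeta|^2),\\
\dot{\tilde\theta}&=-k^2Y^T\zeta+O(k^2|\zeta|^2).
\end{aligned}
$$

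The coupled inertia $\tilde M(t,\zeta)$ is bounded and uniformly positive definite, and its derivative along these solutions is bounded.

Split $\tilde\theta=\vartheta+\vartheta_0$ with $\vartheta\in\mathcal K^\perp$ and $\vartheta_0\in\mathcal K$. Set

$$
w_1=k^2\zeta-G^{-1}Y\vartheta,\qquad w_2=k\dot\zeta,\qquad\eta^2=|w|^2+|\vartheta|^2 .
$$

On any bounded set of $(w,\tilde\theta)$, with constants independent of large $k$,

$$
\begin{aligned}
\dot w_1&=kw_2+O(\eta), & \tilde M\dot w_2&=-kG(w_1+w_2)+O(\eta),\\
\dot\vartheta&=-Y^TG^{-1}Y\vartheta-Y^Tw_1+O(\eta^2/k^2), & \dot\vartheta_0&=O(\eta^2/k^2).
\end{aligned}
$$

For bounded $Y$, the excitation condition makes $\dot\vartheta=-Y^TG^{-1}Y\vartheta$ uniformly exponentially stable on $\mathcal K^\perp$ [13]. Hence there is a bounded, uniformly positive definite $P(t)$ such that $\vartheta^TP\vartheta$ has derivative $-|\vartheta|^2$ along that system [14, Theorem 4.12].

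Fix a small $\sigma>0$ and consider

$$
V=\tfrac12w_1^TGw_1+\tfrac12w_2^T\tilde Mw_2+\sigma w_1^T\tilde Mw_2+\vartheta^TP\vartheta .
$$

This function is comparable to $\eta^2$, uniformly in $k$. The terms of order $k$ in $\dot V$ are

$$
k\big[-w_2^T(G-\sigma\tilde M)w_2-\sigma w_1^TG(w_1+w_2)\big]\le-ck|w|^2
$$

for some $c>0$. For large $k$ it follows that

$$
\dot V\le-ck|w|^2-|\vartheta|^2+O(|w|\eta+\eta^3/k^2)\le-\tfrac12\eta^2 .
$$

So $\eta$ decays exponentially and $\vartheta_0$ changes by $O(k^{-2})$ in total, as long as the solution stays in the bounded set.

The initial values of $(w,\tilde\theta)$ are bounded independently of $k$. Choosing first a large enough set and then a large enough $k$ keeps the solution in that set for all time. ∎

Combining Theorem 2, Theorem 3(a) and Lemma 1(a) settles the problem.

**Corollary 1.** *Problem 1 is solvable if and only if $\delta=0$. For a fixed configuration of grasp points, it is solvable for every mass distribution if and only if no quadric contains all the points. This requires $N\ge10$ and holds for ten generic points. If $N\le9$, Problem 1 is unsolvable for almost every choice of the object's inertial parameters.*

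*Proof.* The first statement follows from the two theorems. Polynomials of degree at most two in three variables form a ten-dimensional space. Hence any nine points lie on a quadric, and ten generic points do not. If no nonzero $Q$ vanishes at the grasp points, Lemma 1(a) gives $\delta=0$ for every object. If one does, the condition $\int Q\,dm=0$ confines the ten inertial parameters to a hyperplane. ∎

**Remark 4.** The obstruction is one of information. If the agents also receive the full desired pose and its derivatives, three non-collinear points suffice. Replace $m_i(\ddot p_{i,\rm d}+g)$ in (14) by the minimum-norm solution of (2) along $X_{\rm d}$, and the proof of Theorem 3(a) applies unchanged.

## 5. Examples

*A ball held at its surface.* Consider a homogeneous solid ball of radius $a$. For all balanced weights, the point-mass inertia has trace $2m_Oa^2$, whereas $\operatorname{tr}\mathcal I_O=\frac65m_Oa^2$. Thus

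$$
\delta\ge\tfrac4{15}m_Oa^2,
$$

with equality for the vertices of a regular tetrahedron. No number of agents solves Problem 1. In the limit of Remark 1, the uncompensated moment is at least two thirds of $\frac25m_Oa^2\alpha$, the torque that gives the ball angular acceleration $\alpha$.

*A cube.* For the homogeneous cube $[-a,a]^3$, six agents at the face centers have $\delta=0$, with $m_i=m_O/6$. Eight agents at the corners cannot solve Problem 1. Every diagonal entry of their point-mass inertia is $2m_Oa^2$, against $\frac23m_Oa^2$ for the cube, and $\delta=\frac43m_Oa^2$.

*A universal team.* The four vertices and six edge midpoints of a tetrahedron lie on no quadric. Indeed, write the quadric as a quadratic form in barycentric coordinates. The vertices force its diagonal coefficients to vanish, and the midpoints then force the rest to vanish. These ten agents solve Problem 1 for every mass distribution. For a homogeneous tetrahedron the weights are $-m_O/20$ at the vertices and $m_O/5$ at the midpoints, so negative shares do occur.

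## 6. Conclusion

We have determined when smooth, time-invariant, finite-dimensional protocols achieve asymptotic tracking with ball-joint grasps and own-point information. The grasp points must support signed masses equimomental to the object, which takes ten agents for a general object. When this fails and all orientations are allowed, the inertia defect bounds from below the moment left by every bounded local rule. A quantitative bound for small workspaces, adaptation without excitation, and the corresponding criterion for hinge grasps remain open.
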